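# A Decomposition Method with Linearized Barrier Terms and Additive Complexity for a Class of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic-quadratic proximal regularization turns the subproblems of the alternating direction method (ADM) into equations, but these are nonlinear even for affine data. We propose an interior ADM in which the logarithmic terms are linearized. It applies to separable variational inequalities with continuous monotone mappings, over sets with self-concordant barriers of total parameter $\nu$, and it converges whenever a primal-dual solution exists. For affine mappings, an iteration is one Newton step per block. For mappings whose Jacobians are Lipschitz on bounded sets, this holds after finitely many iterations. After one initializing sweep, the method meets the standard residual and gap bounds of the exact ADM, up to absolute constants and an additive term of order $\nu\ln(1/\varepsilon)$. Under an error bound whose modulus $\kappa$ is known within a constant factor, it needs $O((\kappa+\sqrt\nu)\ln(1/\varepsilon))$ iterations as $\varepsilon\to0$.

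**Key words.** variational inequality, alternating direction method, logarithmic-quadratic proximal method, self-concordant barrier, Newton step, linear convergence

**AMS subject classifications.** 47J20, 90C25, 90C33, 90C51

## 1. Introduction.

Given a closed convex set $\Omega$ and a mapping $F$ on it, a variational inequality (VI) asks for $v^*\in\Omega$ with

$$(v-v^*)^TF(v^*)\ge0\quad\forall v\in\Omega. \tag{1.1}$$

We study the separable case

$$v=(x,y),\quad F(v)=(f(x),g(y)),\quad \Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}. \tag{1.2}$$

Here $b\in\mathcal R^l$, and $f$, $g$ are continuous and monotone on $\mathcal X\subset\mathcal R^n$, $\mathcal Y\subset\mathcal R^m$. These sets are closed and convex, have interior points, and contain no line. They carry self-concordant barriers $\varphi$, $\psi$ [21, 22] whose parameters add up to $\nu$. For nonnegative orthants with logarithmic barriers, $\nu=n+m$.

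With $w=(x,y,\lambda)$ and $\mathcal W=\mathcal X\times\mathcal Y\times\mathcal R^l$, the primal-dual problem is to find $w^*\in\mathcal W$ with

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,\qquad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.3}$$

The mapping $Q$ is monotone. We assume throughout that the solution set $\mathcal W^*$ of (1.3) is nonempty. For polyhedral $\mathcal X$ and $\mathcal Y$, this just says that (1.1)–(1.2) is solvable.

The alternating direction method (ADM) [9] and its proximal version [11] solve one constrained subproblem per block at every iteration. For orthants, Yuan and Li [27] removed the constraints from these subproblems with the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [3],

$$R[(x-x^k)+\mu(x^k-X_k^2x^{-1})], \tag{1.4}$$

where $R$ is positive diagonal, $X_k=\operatorname{diag}(x^k)$, $x^{-1}$ is the componentwise inverse, and $\mu\in(0,1)$. They proved global convergence, and an ergodic rate was obtained in [26].

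The purpose of (1.4) was to make the subproblems easier, but it gives no such guarantee. An LQP subproblem is a weighted central path equation of a complementarity problem, with weights proportional to $(x_j^k)^2$. When these are small, solving it amounts to solving that problem accurately. Nor can one simply take a Newton step from $x^k$: the derivative of (1.4) there is $(1+\mu)R$, which carries no information about the boundary. Solving each subproblem by a short-step interior-point method multiplies the ADM iteration bound by a factor of order $\sqrt\nu$, times a logarithm.

In this paper we show that this factor can be avoided. We keep one feature of (1.4). It equals $(1+\mu)R(x-x^k)-\xi$ with $\xi\ge0$ and $\xi^Tx=\mu\|x-x^k\|_R^2$, so the complementarity error is proportional to the squared step. Accordingly, we tie a barrier weight to the squared ADM residual. We then linearize the barrier gradient, and shorten a step only when it would leave a Dikin ellipsoid. The method has a parameter $\alpha\in(0,1]$, and we prove the following.

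1. The iterates converge to a solution from every interior starting point. For affine $f$ and $g$, each iteration factors one matrix per block and solves no nonlinear system. If the Jacobians are Lipschitz on bounded sets, the same holds after finitely many iterations.
2. Let $\alpha=1$, and let $D$ be the distance from the initial proximal center to $\mathcal W^*$. After one initializing sweep with unlinearized barriers, whose cost is not counted, a residual $\varepsilon\le D/2$ takes $O(D^2/\varepsilon^2+\nu\ln(D/\varepsilon))$ iterations. A gap of order $1/K$ takes $O(K+\nu\ln K)$ iterations. The leading terms are those of the exact ADM [12, 13].
3. Under an error bound with modulus $\kappa\ge1$, the choice $\alpha=1/\kappa$ gives $O((\kappa+\sqrt\nu)\ln(1/\varepsilon))$ iterations as $\varepsilon\to0$.

Earlier combinations of barriers and decomposition are of two kinds. The methods in [6, 7, 16, 23] apply splitting to a barrier problem and solve the barrier subproblems exactly or to increasing accuracy. The methods in [17, 20] attain the interior-point bound $O(\sqrt\nu\ln(1/\varepsilon))$, but their Newton system for the multiplier couples all blocks. In [8], a Newton-type step replaces the smooth ADM subproblem, while the constrained one must still be solved.

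Closest in technique are the proximal Newton methods of Monteiro, Sicre, and Svaiter [19] and of Laude [15], which do not decompose the problem. See also [10] for barrier Newton steps in online optimization. We know of no earlier decomposition method that uses only blockwise Newton steps and has the additive linear rate in item 3.

Several ingredients are borrowed. The proximal point form of the ADM is from [5]. The relative error viewpoint and the extragradient correction are from [4, 25]. Our shortened step resembles a discretization of the flow in [2], and the averaging used for $\alpha<1$ produces an inertial correction of the type found in [14].

Section 2 states the method. Section 3 proves two descent inequalities and bounds the number of shortened steps. Section 4 contains the convergence and complexity theorems, and section 5 concludes.

## 2. The new method.

Let $H$, $R$, $S$ be arbitrary symmetric positive definite matrices of orders $l$, $n$, $m$, and put

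$$G=\begin{pmatrix}R&0&0\\0&S+B^THB&-B^T\\0&-B&H^{-1}\end{pmatrix}.$$

This matrix is positive definite, since $w^TGw=\|x\|_R^2+\|y\|_S^2+\|\lambda-HBy\|_{H^{-1}}^2$. We write $\langle w,w'\rangle=w^TGw'$. Unmarked norms, distances, and projections refer to this inner product. Accuracy is measured by

$$\operatorname{Res}(w)=\|w-P_{\mathcal W}[w-G^{-1}Q(w)]\|,$$

which is continuous on $\mathcal W$ and vanishes exactly on $\mathcal W^*$. The method never computes this projection.

Let $\Phi(w)=\varphi(x)+\psi(y)$. For $w\in\operatorname{int}\mathcal W$, put $|h|_w=(h^T\nabla^2\Phi(w)h)^{1/2}$. This is a norm on the $(x,y)$-part of $h$. Its dual norm, on vectors with zero $\lambda$-part, is written $|\cdot|_w^*$.

**A decomposition method with linearized barrier terms.**

**Step 0.** Choose $\alpha\in(0,1]$, $t_0>0$, and $w^0\in\operatorname{int}\mathcal W$. Set $\sigma=(1-\alpha)/2$, $k=0$, and

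$$r^0=G^{-1}[Q(w^0)+t_0\nabla\Phi(w^0)],\qquad z^0=w^0+r^0,\qquad \bar r^0=e^0=0.$$

**Step 1.** Compute

$$p^k=r^k-\sigma\bar r^k,\qquad E_k=(1-\sigma)\|r^k\|^2+\sigma\|r^k-\bar r^k\|^2,\qquad \gamma_k=\frac\alpha8\max\Big\{0,\,1-\frac{E_k}{18\alpha\nu t_k}\Big\}.$$

**Step 2.** Let $(f_k,g_k)$ be either $(f,g)$ or, if $f$ and $g$ are differentiable, their linearizations at $x^k$ and $y^k$. Find $\theta_k\in(0,1]$ and $w^{k+1}=(x,y,\lambda)$ such that, with

$$z^{k+1}=(\hat x,\hat y,\hat\lambda)=z^k-\theta_kp^k,\qquad t_{k+1}=(1-\theta_k\gamma_k)t_k,$$

we have

$$f_k(x)-A^T[\hat\lambda-H(Ax+B\hat y-b)]+R(x-\hat x)+t_{k+1}\nabla\varphi(x^k)+t_k\nabla^2\varphi(x^k)(x-x^k)=0, \tag{2.1}$$

$$\lambda=\hat\lambda-H(Ax+B\hat y-b), \tag{2.2}$$

$$g_k(y)-B^T[\lambda-H(Ax+By-b)]+S(y-\hat y)+t_{k+1}\nabla\psi(y^k)+t_k\nabla^2\psi(y^k)(y-y^k)=0, \tag{2.3}$$

$$\delta_k:=|w^{k+1}-w^k|_{w^k}\le\tfrac18,\quad\text{with equality if }\theta_k<1. \tag{2.4}$$

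**Step 3.** Set $e^{k+1}=G^{-1}\big(f(x)-f_k(x),\ g(y)-g_k(y),\ 0\big)$. If $\|e^{k+1}\|>\alpha\sqrt{t_{k+1}}/50$, repeat Step 2 with $(f_k,g_k)=(f,g)$ and set $e^{k+1}=0$.

**Step 4.** Set

$$r^{k+1}=z^{k+1}-w^{k+1}+e^{k+1},\qquad \bar r^{k+1}=\bar r^k+\theta_k\alpha(r^k-\bar r^k).$$

Increase $k$ and return to Step 1.

We call iteration $k$ *full* if $\theta_k=1$ and *damped* otherwise.

*Remark* 2.1. If $\alpha=1$ and $e^k=0$, a full iteration has $z^{k+1}=w^k$. Then (2.1)–(2.3) is the proximal ADM, with the multiplier updated between the blocks as in [5] and with the constraints replaced by affine terms.

*Remark* 2.2. If $f_k$ and $g_k$ are affine, then (2.1) and (2.3) are linear systems with the nonsingular matrices

$$f_k'+A^THA+R+t_k\nabla^2\varphi(x^k),\qquad g_k'+B^THB+S+t_k\nabla^2\psi(y^k).$$

These do not depend on $\theta_k$, and $w^{k+1}$ is affine in $\theta_k$. One first tries $\theta_k=1$. If (2.4) fails, a second right-hand side and a scalar quadratic equation give $\theta_k$. This is what we mean by one Newton step per block. For affine $f$ and $g$, every $e^k$ is zero. Applying $G^{-1}$ requires solves only with $R$ and $S$.

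*Remark* 2.3. Let $Q_k$ be $Q$ with $(f,g)$ replaced by $(f_k,g_k)$. It is monotone, and $Q_k(w^k)=Q(w^k)$. Put $\Delta_k=w^{k+1}-w^k$ and

$$u^0=t_0\nabla\Phi(w^0),\qquad u^{k+1}=t_{k+1}\nabla\Phi(w^k)+t_k\nabla^2\Phi(w^k)\Delta_k.$$

Substituting (2.2) into (2.1) and (2.3) shows that the three equations are equivalent to

$$Q_k(w^{k+1})+u^{k+1}+G(w^{k+1}-z^{k+1})=0. \tag{2.5}$$

Consequently, for all $k$,

$$Gr^k=Q(w^k)+u^k,\qquad w^k=z^k-r^k+e^k. \tag{2.6}$$

Note also that $\frac78t_k\le t_{k+1}\le t_k$.

## 3. Some contractive properties.

We use the following standard facts about self-concordant barriers; see [21, sections 4.1–4.2].

LEMMA 3.1. *Let $w\in\operatorname{int}\mathcal W$, and let $\xi$ have zero $\lambda$-part.*

(a) *If $\delta=|w'-w|_w<1$, then $w'\in\operatorname{int}\mathcal W$, $|\xi|^*_{w'}\le|\xi|_w^*/(1-\delta)$, and*

$$|\nabla\Phi(w')-\nabla\Phi(w)-\nabla^2\Phi(w)(w'-w)|_w^*\le\delta^2/(1-\delta).$$

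(b) *We have $\nu\ge1$, $|\nabla\Phi(w)|_w^*\le\sqrt\nu$, and $\nabla\Phi(w)^T(w'-w)\le\nu$ for all $w'\in\mathcal W$.*

(c) *If $\beta=|\xi-\nabla\Phi(w)|_w^*<1$, then $\xi=\nabla\Phi(\tilde w)$ for some $\tilde w\in\operatorname{int}\mathcal W$ with $|\tilde w-w|_w\le\beta/(1-\beta)$.*

The error made by linearizing the barrier gradient is

$$\beta_k=|u^k/t_k-\nabla\Phi(w^k)|^*_{w^k}.$$

LEMMA 3.2. *Step 2 can always be carried out, with either choice of $(f_k,g_k)$. For all $k$ we have $w^k\in\operatorname{int}\mathcal W$ and*

$$\beta_k\le\tfrac1{24},\qquad \beta_{k+1}\le\tfrac13\delta_k,\qquad \|e^k\|\le\tfrac{\alpha}{50}\sqrt{t_k}. \tag{3.1}$$

*Moreover, every outcome of Step 2, whether or not Step 3 accepts it, satisfies*

$$(u^{k+1}-u^k)^T\Delta_k\ge t_k\big[\delta_k^2-(\theta_k\gamma_k\sqrt\nu+\beta_k)\delta_k\big]. \tag{3.2}$$

*Proof.* We use induction, starting from $\beta_0=0$ and $e^0=0$. Let $\mathcal E=\{w: |w-w^k|_{w^k}\le\frac18\}\subset\operatorname{int}\mathcal W$. Let $F_\theta(w)$ be the left side of (2.5), regarded as a function of $w=w^{k+1}$ and $\theta=\theta_k$. It is continuous and strongly monotone in $w$, and $\theta$ enters only through an additive affine term. Hence the VI for $F_\theta$ on $\mathcal E$ has a unique solution $w(\theta)$, which is continuous in $\theta\in[0,1]$.

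By (2.6), $F_0(w^k)=Ge^k-(u^k-t_k\nabla\Phi(w^k))$. Put $\Delta=w(0)-w^k$ and $\delta=|\Delta|_{w^k}$. Since $F_0(w(0))^T\Delta\le0$,

$$\|\Delta\|^2+t_k\delta^2\le-F_0(w^k)^T\Delta\le\|e^k\|\|\Delta\|+t_k\beta_k\delta.$$

Thus $\delta^2\le\beta_k\delta+\|e^k\|^2/(4t_k)$, so $\delta\le\frac1{24}+\frac1{100}<\frac18$.

Let $\theta_k>0$ be the first $\theta$ at which $w(\theta)$ reaches the boundary of $\mathcal E$, or $1$ if there is none. Then $F_\theta(w(\theta))=0$ for $\theta<\theta_k$, and by continuity also at $\theta_k$. This gives (2.4) and (2.5).

Next,

$$\frac{u^{k+1}}{t_{k+1}}-\nabla\Phi(w^{k+1})=\Big(\frac{t_k}{t_{k+1}}-1\Big)\nabla^2\Phi(w^k)\Delta_k-\big[\nabla\Phi(w^{k+1})-\nabla\Phi(w^k)-\nabla^2\Phi(w^k)\Delta_k\big].$$

Lemma 3.1(a) and $\delta_k\le\frac18$ give $\beta_{k+1}\le\frac87(\frac17+\frac17)\delta_k\le\frac13\delta_k$. Step 3 enforces the bound on $e^{k+1}$. Finally, (3.2) follows from Lemma 3.1(b) and

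$$u^{k+1}-u^k=t_k\nabla^2\Phi(w^k)\Delta_k-\theta_k\gamma_kt_k\nabla\Phi(w^k)-(u^k-t_k\nabla\Phi(w^k)).\qquad\square$$

We measure progress by the computable quantities

$$\Psi_k=E_k+\tfrac14\alpha\nu t_k+4t_k\beta_k^2,\qquad \omega_k=3\sqrt{\Psi_k/\alpha}.$$

Expanding the squares shows that $E_k=\|p^k\|^2+\sigma(1-\sigma)\|\bar r^k\|^2$. Since $\sigma\le\frac12$, this and (3.1) give

$$\|p^k\|^2\le E_k,\quad \|r^k\|^2\le2E_k,\quad \sigma\|\bar r^k\|^2\le2E_k,\quad \|e^k\|^2\le\frac{\Psi_k}{625},\quad 2\|r^k\|^2+2.1\nu t_k\le\omega_k^2. \tag{3.3}$$

COROLLARY 3.3. *For all $w\in\mathcal W$,*

$$Q(w)^T(w^k-w)\le Q(w^k)^T(w^k-w)\le\langle r^k,w^k-w\rangle+1.05\,\nu t_k. \tag{3.4}$$

*Moreover, $\operatorname{Res}(w^k)^2\le\|r^k\|^2+2.1\nu t_k\le\omega_k^2$.*

*Proof.* By Lemma 3.1(c), $u^k/t_k=\nabla\Phi(\tilde w)$ with $|\tilde w-w^k|_{w^k}\le\frac1{23}$. Write $w-w^k=(w-\tilde w)+(\tilde w-w^k)$. Lemma 3.1(b) then gives

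$$(u^k)^T(w-w^k)\le t_k\big[\nu+(\sqrt\nu+\tfrac1{24})/23\big]\le1.05\,\nu t_k.$$

With (2.6) and monotonicity, this proves (3.4). For $w=P_{\mathcal W}[w^k-G^{-1}Q(w^k)]$, the projection inequality gives $\|w^k-w\|^2\le Q(w^k)^T(w^k-w)$. Now apply (3.4) and Young's inequality. ∎

The residual of the exact ADM is nonincreasing [13]. The next lemma is the key estimate. It shows that the curvature of the barrier absorbs the barrier's own linearization error, and that a damped iteration lowers $\Psi_k$ by an amount inversely proportional to $\theta_k$.

LEMMA 3.4. *Let $s^k=r^k-\bar r^k$. Then*

$$\Psi_{k+1}\le\Psi_k-\tfrac12\theta_k\alpha\sigma\|s^k\|^2-t_k\beta_k^2+\begin{cases}\frac43\|e^{k+1}-e^k\|^2&\text{if }\theta_k=1,\\[2pt]-t_k/(288\,\theta_k)&\text{if }\theta_k<1,\end{cases} \tag{3.5}$$

*and $\frac43\|e^{k+1}-e^k\|^2\le\alpha^2t_k/400$.*

*Proof.* The last assertion follows from (3.1). Drop the index $k$, and put $q=r^{k+1}-r^k$, $\zeta=e^{k+1}-e^k$, and $h=\theta\alpha$. Then $s^{k+1}=(1-h)s+q$ and $p=(1-\sigma)r+\sigma s$, so

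$$E_{k+1}=E+2\langle p,q\rangle+\|q\|^2-2\sigma h\langle s,q\rangle-\sigma h(2-h)\|s\|^2.$$

We have $-2\langle s,q\rangle\le\frac12\|s\|^2+2\|q\|^2$, $h\le1$, and $2\sigma h\le\alpha(1-\alpha)\le\frac14$. Hence

$$E_{k+1}\le E+2\langle p,q\rangle+\tfrac54\|q\|^2-\tfrac12\sigma h\|s\|^2. \tag{3.6}$$

By (2.6), the monotonicity of $Q$, (3.2), and Young's inequality,

$$2\langle q,\Delta\rangle\ge t\big[2\delta^2-2\theta\gamma\sqrt\nu\,\delta-2\beta\delta\big]\ge t\big[\tfrac76\delta^2-2\theta^2\gamma^2\nu-3\beta^2\big].$$

Also $\Delta=-\theta p-q+\zeta$ by (2.6). Therefore

$$\begin{aligned}\theta\big[2\langle p,q\rangle+\tfrac54\|q\|^2\big]&\le-\tfrac34\|q\|^2+2\langle q,\zeta\rangle-2\langle q,\Delta\rangle\\&\le\tfrac43\|\zeta\|^2+2\theta^2\gamma^2\nu t+3t\beta^2-\tfrac76t\delta^2.\end{aligned}$$

Insert this in (3.6). Since $\gamma\le\alpha/8$, we have $2\theta\gamma^2\nu t\le\frac14\alpha\nu(t-t_{k+1})$. By (3.1), $4t_{k+1}\beta_{k+1}^2\le\frac49t\delta^2/\theta$. We obtain

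$$\Psi_{k+1}\le\Psi-\tfrac12\sigma h\|s\|^2-4t\beta^2+\frac1\theta\Big[\tfrac43\|\zeta\|^2+3t\beta^2-\tfrac{13}{18}t\delta^2\Big].$$

For $\theta=1$ this gives (3.5). For $\theta<1$ we have $\delta=\frac18$, so $3\beta^2\le\frac13\delta^2$ and $\frac43\|\zeta\|^2\le\frac16t\delta^2$. The bracket is then at most $-\frac29t\delta^2=-t/288$. ∎

The second descent inequality is of Fejér type. Put $a^k=z^k+\sigma\bar r^k/\alpha$ and

$$V_k(w)=\frac{\|a^k-w\|^2}{1-\sigma}+\frac{\sigma}{\alpha^2}\|\bar r^k\|^2,\qquad L_k(w)=V_k(w)+\frac{6\Psi_k}{\alpha^2}+\frac{24\nu t_k}{\alpha}.$$

By (2.6) and (3.3), $\|a^k-w^k\|=\|r^k-e^k+\sigma\bar r^k/\alpha\|\le2.5\sqrt{\Psi_k}/\alpha$. It follows that

$$\|w^k-w\|\le1.5\sqrt{L_k(w)},\qquad L_k(w)\le4\|w^k-w\|^2+129\,\Psi_k/\alpha^2. \tag{3.7}$$

LEMMA 3.5. *For all $w\in\mathcal W$,*

$$L_{k+1}(w)\le L_k(w)-\tfrac1{54}\theta_k\omega_k^2-2\theta_kQ(w)^T(w^k-w). \tag{3.8}$$

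*For $w\in\mathcal W^*$ the last term can be omitted.*

*Proof.* Drop the index $k$. The updates give $a^{k+1}=a-\theta(1-\sigma)r$ and $\bar r^{k+1}=\bar r+\theta\alpha s$. Expanding the squares,

$$V_{k+1}(w)-V_k(w)=-2\theta\langle r,z-w\rangle-\frac{2\theta\sigma}{\alpha}\|\bar r\|^2+\theta^2E.$$

Write $c=Q(w)^T(w^k-w)$. By (2.6) and (3.4),

$$\langle r,z-w\rangle\ge\|r\|^2-\langle r,e\rangle+c-1.05\,\nu t.$$

Further, $2\langle r,e\rangle\le\frac23\|r\|^2+\frac32\|e\|^2$ and $\theta E\le\|r\|^2+\sigma\|s\|^2/\alpha$. In both cases of Lemma 3.4,

$$\frac6{\alpha^2}(\Psi_{k+1}-\Psi)\le-\frac{3\theta\sigma}\alpha\|s\|^2-\frac{6t\beta^2}{\alpha^2}+\frac{6\theta t}{400}.$$

So $V_k(w)+6\Psi_k/\alpha^2$ increases by at most

$$-\theta\Big[\frac13\|r\|^2+\frac{2\sigma}\alpha\big(\|s\|^2+\|\bar r\|^2\big)\Big]+2.12\,\theta\nu t-\frac{6t\beta^2}{\alpha^2}-2\theta c.$$

The bracket is at least $E/(3\alpha)$, because $\|s\|^2+2\|\bar r\|^2\ge\frac23\|r\|^2$ and $1+2\sigma/\alpha=1/\alpha$. The definition of $\gamma$ gives

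$$\frac{24\nu}{\alpha}(t_{k+1}-t)\le-3\theta\nu t+\frac{\theta E}{6\alpha}.$$

Adding these estimates,

$$L_{k+1}(w)-L_k(w)+2\theta c\le-\frac{\theta E}{6\alpha}-0.88\,\theta\nu t-\frac{6t\beta^2}{\alpha^2}\le-\frac{\theta\Psi}{6\alpha}=-\frac{\theta\omega^2}{54}.$$

Finally, $c\ge0$ when $w\in\mathcal W^*$. ∎

Lemma 3.5 measures progress in terms of $T_k=\sum_{j<k}\theta_j$, so it remains to compare $T_k$ with $k$. Let $\Theta=\min_{w\in\mathcal W^*}L_0(w)$. For $0<\varepsilon\le\sqrt\Theta$, put

$$N(\varepsilon)=\inf\{k:\omega_k\le\varepsilon\},\qquad \Lambda(\varepsilon)=\frac{\Psi_0}{t_0}+21(\alpha\nu+1)\ln\frac{16\Theta}{\varepsilon^2}.$$

LEMMA 3.6. *If $k<N(\varepsilon)$, then*

$$k\le2T_k+17\sqrt{T_k\Lambda(\varepsilon)}. \tag{3.9}$$

*If, in addition, all $e^j$ vanish, then at most $288\Lambda(\varepsilon)$ of the first $k$ iterations are damped.*

*Proof.* If $t_{j+1}<t_j$, then $E_j<18\alpha\nu t_j$. By (3.1), Lemma 3.4, and $t_j\le\frac87t_{j+1}$, we get

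$$\max\{\Psi_j,\Psi_{j+1}\}\le21(\alpha\nu+1)t_{j+1}\qquad\text{whenever }t_{j+1}<t_j. \tag{3.10}$$

We claim that $t_0/t_k\le16\Theta/\varepsilon^2$. This is clear if $t_k=t_0$. Otherwise, apply (3.10) to the last $j<k$ with $t_{j+1}<t_j$. It gives $\alpha\varepsilon^2/9<\Psi_j\le42\nu t_k$, and the claim follows from $\Theta\ge24\nu t_0/\alpha$.

Summation by parts, (3.10), and the inequality $1-\tau\le\ln(1/\tau)$ now give

$$\sum_{j<k}\frac{\Psi_j-\Psi_{j+1}}{t_j}\le\frac{\Psi_0}{t_0}+\sum_{j<k}\frac{\Psi_{j+1}}{t_{j+1}}\Big(1-\frac{t_{j+1}}{t_j}\Big)\le\Lambda(\varepsilon).$$

By Lemma 3.4, a damped iteration contributes at least $1/(288\theta_j)$ to the left side, and a full one at least $-1/400$. There are at most $T_k$ full iterations. If $\mathcal D$ is the set of damped indices $j<k$, the Cauchy–Schwarz inequality yields

$$|\mathcal D|^2\le\sum_{j\in\mathcal D}\theta_j\sum_{j\in\mathcal D}\frac1{\theta_j}\le T_k\big(288\Lambda(\varepsilon)+0.72\,T_k\big).$$

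Since $k\le T_k+|\mathcal D|$, this proves (3.9). If all $e^j$ vanish, full iterations contribute nonnegative terms. Then $|\mathcal D|\le\sum_{\mathcal D}1/\theta_j\le288\Lambda(\varepsilon)$. ∎

## 4. Convergence.

The first two theorems use only the standing assumptions of section 1.

THEOREM 4.1. *For every choice made in Step 0, the sequence $\{w^k\}$ converges to a point of $\mathcal W^*$, whose $(x,y)$-part solves* (1.1)–(1.2), *and $\omega_k\to0$. For $0<\varepsilon\le\sqrt\Theta$, we have $\operatorname{Res}(w^{N(\varepsilon)})\le\varepsilon$ and*

$$N(\varepsilon)\le1+2T+17\sqrt{T\Lambda(\varepsilon)} \tag{4.1}$$

*with $T=54\Theta/\varepsilon^2$. If all $e^k$ vanish, then $\operatorname{Res}(w^k)\le\varepsilon$ for every $k\ge N(\varepsilon)$.*

*Proof.* Summing (3.8) at the point of $\mathcal W^*$ that defines $\Theta$ gives

$$\sum_{j\ge0}\theta_j\omega_j^2\le54\Theta. \tag{4.2}$$

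Thus $T_k\le T$ for every $k<N(\varepsilon)$, and Lemma 3.6 gives (4.1). The residual bound is Corollary 3.3. If all $e^k$ vanish, $\omega_k$ is nonincreasing by Lemma 3.4.

Since $\omega_k>0$ and $N(\varepsilon)$ is always finite, $\liminf\omega_k=0$. By (3.7) and (3.8), $\{w^k\}$ is bounded. Choose a subsequence along which $\omega_k\to0$ and $w^k\to w^\infty$. Then $\operatorname{Res}(w^\infty)=0$, so $w^\infty\in\mathcal W^*$ and $L_k(w^\infty)$ is nonincreasing. By (3.7) it tends to zero along the subsequence, hence along the whole sequence. Therefore $w^k\to w^\infty$ and $\omega_k\to0$. ∎

THEOREM 4.2. *Let $K\ge1$, and let $k$ be the first index with $T_k\ge K$ or $\omega_k\le\sqrt\Theta/K$. Put $\bar w=T_k^{-1}\sum_{j<k}\theta_jw^j$ if $T_k\ge K$, and $\bar w=w^k$ otherwise. Then*

$$k\le1+2K+17\sqrt{K\Lambda(\sqrt\Theta/K)},\qquad Q(w)^T(\bar w-w)\le\frac{4\Theta+\|z^0-w\|^2}{K}\quad\forall w\in\mathcal W.$$

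*Proof.* For $k\ge1$, the first bound is Lemma 3.6 at the index $k-1$. If $T_k\ge K$, summing (3.8) gives

$$2T_kQ(w)^T(\bar w-w)\le L_0(w)\le2\|z^0-w\|^2+\Theta.$$

Otherwise, let $w^*$ be the point that defines $\Theta$. Then $\|z^0-w^*\|\le\sqrt\Theta$, and $\|w^k-w^*\|\le1.5\sqrt\Theta$ by (3.7) and (3.8). Hence (3.3) and (3.4) give

$$Q(w)^T(w^k-w)\le\omega_k\big(2.5\sqrt\Theta+\|z^0-w\|\big)+\tfrac12\omega_k^2\le\frac{3.5\Theta+\frac12\|z^0-w\|^2}{K}.\qquad\square$$

*Remark* 4.1. Apart from $\nu$, the data enter these bounds only through $\Theta$ and $\Psi_0/t_0$. Let $D=\operatorname{dist}(z^0,\mathcal W^*)$. Expanding $\|z^0-w^*\|^2=\|r^0+(w^0-w^*)\|^2$ and using (3.4) gives

$$\|r^0\|^2\le D^2+2.1\nu t_0,\qquad\text{so}\qquad D^2\le\Theta\le(8D^2+39\nu t_0)/\alpha^2. \tag{4.3}$$

Call the start *balanced* if $3\nu t_0\le\|r^0\|^2\le30\nu t_0$. This can be checked without knowing $D$, and it implies

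$$\Theta\le52D^2/\alpha^2,\qquad \Psi_0/t_0\le31\nu.$$

For a balanced start with $\alpha=1$, $\varepsilon\le D/2$, and $K\ge2$, the counts in Theorems 4.1 and 4.2 are therefore

$$O\Big(\frac{D^2}{\varepsilon^2}+\frac D\varepsilon\sqrt{\nu\ln\frac D\varepsilon}\Big)\qquad\text{and}\qquad O\big(K+\sqrt{\nu K\ln K}\big),$$

with absolute constants. Young's inequality gives the additive forms stated in section 1.

Any $z\notin\mathcal W^*$ is the center $z^0$ of some balanced start. For $t>0$, let $w_t$ solve $Q(w)+t\nabla\Phi(w)+G(w-z)=0$. This is one ADM sweep with unlinearized barriers. The solution exists because $Q+t\nabla\Phi$, with domain $\operatorname{int}\mathcal W$, is maximal monotone. It is continuous in $t$, since monotonicity gives $\|w_t-w_{t'}\|\le|t-t'|\,\|G^{-1}\nabla\Phi(w_t)\|$.

Starting from $(w_t,t)$ gives $z^0=z$ and $r^0=z-w_t$. By (4.3), the ratio $\|z-w_t\|^2/(\nu t)$ is below $3$ for large $t$. It is unbounded as $t\to0$, for otherwise Corollary 3.3 would put $z$ in $\mathcal W^*$. Hence it takes values in $[3,30]$.

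For linear convergence we use the error bound that is customary for proximal point methods [18]. Let $N_{\mathcal W}$ denote the normal cone, and suppose that there are $\kappa\ge1$ and $\eta\in(0,\infty]$ with

$$\operatorname{dist}(w,\mathcal W^*)\le\kappa\|r\|\quad\text{whenever}\quad Gr\in Q(w)+N_{\mathcal W}(w)\ \text{ and }\ \|r\|\le\eta. \tag{4.4}$$

Polyhedral multifunctions are locally upper Lipschitz [24]. So (4.4) holds for some $\kappa$ and $\eta$ whenever $f$, $g$ are affine and $\mathcal X$, $\mathcal Y$ are polyhedral.

THEOREM 4.3. *Assume* (4.4), *and let $\chi=\alpha\kappa^2+1/\alpha$. For $0<\varepsilon\le\sqrt\Theta$, the bound* (4.1) *holds with*

$$T=\frac{54\Theta}{\eta^2}+1200\,\chi\ln\frac{16\Theta}{\varepsilon^2}.$$

*Consequently, there is an absolute constant $C$ such that, from every start,*

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le C\Big[\alpha\kappa^2+\frac1\alpha+(1+\alpha\kappa)\sqrt\nu\Big]. \tag{4.5}$$

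*For $\alpha=1/\kappa$ the right side equals $2C(\kappa+\sqrt\nu)$.*

*Proof.* Consider an index $j$ with $\omega_j\le\eta$. Since $Q+N_{\mathcal W}$ is maximal monotone, there are $\tilde w\in\mathcal W$ and $\tilde r$ with

$$G\tilde r\in Q(\tilde w)+N_{\mathcal W}(\tilde w),\qquad \tilde w+\kappa\tilde r=w^j+\kappa r^j.$$

By (3.4),

$$\langle\tilde r,w^j-\tilde w\rangle\le Q(\tilde w)^T(w^j-\tilde w)\le\langle r^j,w^j-\tilde w\rangle+1.05\,\nu t_j,$$

which gives $\|w^j-\tilde w\|^2\le1.05\,\kappa\nu t_j$. Hence $\|\tilde r\|^2\le2\|r^j\|^2+2.1\nu t_j\le\eta^2$, and (4.4) applies to $\tilde w$. We obtain

$$\operatorname{dist}(w^j,\mathcal W^*)\le\|w^j-\tilde w\|+\kappa\|\tilde r\|\le\kappa\|r^j\|+2\sqrt{1.05\,\kappa\nu t_j}.$$

Square this, and use $\|r^j\|^2\le2\Psi_j$ and $\nu t_j\le4\Psi_j/\alpha$:

$$\operatorname{dist}(w^j,\mathcal W^*)^2\le(4\kappa^2+34\kappa/\alpha)\Psi_j\le(21\kappa^2+17/\alpha^2)\Psi_j.$$

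Let $L_j^*=\min_{\mathcal W^*}L_j$. By (3.7), $L_j^*\le200(\kappa^2+\alpha^{-2})\Psi_j$. Since $\omega_j^2/54=\Psi_j/(6\alpha)$, Lemma 3.5 yields

$$L_{j+1}^*\le\Big(1-\frac{\theta_j}{1200\chi}\Big)L_j^*.$$

At the indices with $\omega_j>\eta$ we still have $L_{j+1}^*\le L_j^*$, and by (4.2) their step lengths add up to at most $54\Theta/\eta^2$. For $k<N(\varepsilon)$ it follows that

$$\varepsilon^2<\omega_k^2\le1.5L_k^*\le1.5\,\Theta\exp\Big(-\frac{T_k-54\Theta/\eta^2}{1200\chi}\Big).$$

Thus $T_k\le T$, and Lemma 3.6 gives (4.1). Finally, (4.5) follows from $\chi\ge1$ and $\chi(\alpha\nu+1)=(1+\alpha^2\kappa^2)\nu+\chi$. ∎

*Remark* 4.2. If $\eta=\infty$, $\alpha=1/\kappa$, and the start is balanced, Theorem 4.3 gives

$$N(\varepsilon)=O\big(\nu+(\kappa+\sqrt\nu)\ln(\kappa D/\varepsilon)\big)\qquad\text{for all }\varepsilon\le D/2.$$

For comparison, the classical bound for exact proximal steps under (4.4) is of order $\kappa^2\ln(1/\varepsilon)$ [18]. First-power dependence on a related modulus is obtained in [1] by restarts, again with exact subproblems.

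The term $\sqrt\nu$ cannot be removed from (4.5). Take orthants with logarithmic barriers, $A=0$, $B=0$, $b=0$, and $G=I$. Let all components of $f$, $g$, $x^0$, and $y^0$ equal $1$. Then (4.4) holds with $\kappa=1$ and $\eta=\frac12$. By (2.4), each iteration increases $\Phi$ by at most $\sqrt\nu/7$, whereas $\operatorname{Res}(w)\le\varepsilon<1$ forces $\Phi(w)\ge\nu\ln(1/\varepsilon)$. So $N(\varepsilon)\ge7\sqrt\nu\ln(1/\varepsilon)$.

It remains to show that smooth nonlinear problems eventually need only linear systems.

THEOREM 4.4. *Suppose that $f$ and $g$ are differentiable on $\operatorname{int}\mathcal X$ and $\operatorname{int}\mathcal Y$, with Jacobians that are Lipschitz on bounded subsets. Then, for all sufficiently large $k$, the step computed with the linearizations passes the test in Step 3. Moreover, $\operatorname{Res}(w^k)=o(k^{-1/2})$. This rate also holds for merely continuous $f$ and $g$ if all $e^k$ vanish.*

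*Proof.* By (4.2), $t_k$ is summable over the full iterations. Summing (3.5) shows that its sum over the damped iterations is at most $288(\Psi_0+\sum_{\rm full}t_k/400)$. So $\sum t_k<\infty$. As $t_k$ is nonincreasing, $t_k=o(1/k)$.

For any outcome of Step 2, accepted or not, (2.5) and (2.6) give

$$Q_k(w^{k+1})-Q_k(w^k)+u^{k+1}-u^k+G(\Delta_k+\theta_kp^k+e^k)=0.$$

Multiply by $\Delta_k^T$, and use monotonicity and (3.2):

$$\|\Delta_k\|^2\le\big(\theta_k\|p^k\|+\|e^k\|\big)\|\Delta_k\|+\tfrac14t_k(\gamma_k\sqrt\nu+\beta_k)^2.$$

Hence $\|\Delta_k\|\le\theta_k\|p^k\|+\|e^k\|+\frac12\sqrt{t_k}(\gamma_k\sqrt\nu+\beta_k)$. By (3.1) and (3.3),

$$\|\Delta_k\|\le\min\big\{2\sqrt{\Psi_k},\ \theta_k\sqrt{\Psi_k}+\sqrt{\nu t_k}\big\}. \tag{4.6}$$

Thus all trial points lie in a bounded set, and the accepted steps satisfy $\sum\|\Delta_k\|^2<\infty$. By the Lipschitz assumption, there is $M$ with $\|e^{k+1}\|\le M\|\Delta_k\|^2$ for every trial.

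Put $\widetilde\Psi_k=\Psi_k+3\|e^k\|^2$, so that $\Psi_k\le\widetilde\Psi_k\le2\Psi_k$. By (3.5) and (4.6),

$$\widetilde\Psi_{k+1}\le\widetilde\Psi_k+6\|e^{k+1}\|^2\le\big(1+24M^2\|\Delta_k\|^2\big)\widetilde\Psi_k.$$

The product of these factors converges. So there is $C_1$ with $\Psi_k\le C_1\Psi_j$ for all $j\le k$. Take for $j$ the last index below $k$ with $t_{j+1}<t_j$, or $j=0$ if there is none. Then (3.10) gives

$$\Psi_k\le\Gamma t_k,\qquad \Gamma=C_1\max\{\Psi_0/t_0,\ 21(\alpha\nu+1)\}.$$

Therefore $\operatorname{Res}(w^k)^2\le\omega_k^2=o(1/k)$. The error of a linearized trial is at most $4M\Gamma t_k$, which is below $\alpha\sqrt{7t_k/8}/50$ for all large $k$.

If all $e^k$ vanish, Lemma 3.4 gives $C_1=1$ directly, and the rate follows without differentiability. ∎

## 5. Conclusions.

We have shown that the constrained subproblems of the ADM need not be solved. When the barrier weight follows the squared residual, as the LQP term suggests, one linearization of the barrier per iteration preserves global convergence. From a balanced start it also preserves the standard ADM rates up to an additive term. Under an error bound and with $\alpha$ of order $1/\kappa$, the asymptotic cost per digit of accuracy is the sum of a splitting term $\kappa$ and an interior-point term $\sqrt\nu$.

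Three limitations remain. The additive linear rate requires an estimate of $\kappa$, although convergence does not. For smooth nonlinear mappings, finitely many iterations may need the unlinearized $f$ and $g$, and for nonsmooth mappings every iteration does. Finally, the constants have not been optimized, and the method has not been tested numerically.

## REFERENCES

[1] D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

[2] H. Attouch and B. F. Svaiter, *A continuous dynamical Newton-like approach to solving monotone inclusions*, SIAM J. Control Optim., 49 (2011), pp. 574–598.

[3] A. Auslender, M. Teboulle, and S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl., 12 (1999), pp. 31–40.

[4] R. S. Burachik and B. F. Svaiter, *A relative error tolerance for a family of generalized proximal point methods*, Math. Oper. Res., 26 (2001), pp. 816–831.

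[5] X. Cai, G. Gu, B. He, and X. Yuan, *A proximal point algorithm revisit on the alternating direction method of multipliers*, Sci. China Math., 56 (2013), pp. 2179–2186.

[6] T. Chavdarova, T. Yang, M. Pagliardini, and M. I. Jordan, *A primal-dual approach to solving variational inequalities with general constraints*, ICLR, 2024; arXiv:2210.15659.

[7] Q. Deng et al., *An enhanced ADMM-based interior point method for linear and conic optimization*, arXiv:2209.01793.

[8] Z. Frangella, T. Diamandis, B. Stellato, and M. Udell, *On the (linear) convergence of generalized Newton inexact ADMM*, arXiv:2302.03863.

[9] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[10] K. Gatmiry and Z. Mhammedi, *Projection-free online convex optimization via efficient Newton iterations*, arXiv:2306.11121.

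[11] B. He, L.-Z. Liao, D. Han, and H. Yang, *A new inexact alternating directions method for monotone variational inequalities*, Math. Program., 92 (2002), pp. 103–118.

[12] B. He and X. Yuan, *On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[13] B. He and X. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

[14] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[15] E. Laude, *All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710.

[16] T. Lin, S. Ma, Y. Ye, and S. Zhang, *An ADMM-based interior-point method for large-scale linear programming*, Optim. Methods Softw., 36 (2021), pp. 389–424.

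[17] D. Liu and Q. Tran-Dinh, *An inexact interior-point Lagrangian decomposition algorithm with inexact oracles*, arXiv:1904.09016.

[18] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[19] R. D. C. Monteiro, M. R. Sicre, and B. F. Svaiter, *A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities*, SIAM J. Optim., 25 (2015), pp. 1965–1996.

[20] I. Necoara and J. A. K. Suykens, *An interior-point Lagrangian decomposition method for separable convex optimization*, arXiv:1302.3136.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[22] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[23] G. B. Pereira and P. J. Goulart, *A unified view of operator splitting and interior-point methods*, arXiv:2611.31084.

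[24] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud., 14 (1981), pp. 206–214.

[25] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[26] M. Tao and X. Yuan, *On the O(1/t) convergence rate of alternating direction method with logarithmic-quadratic proximal regularization*, SIAM J. Optim., 22 (2012), pp. 1431–1448.

[27] X. Yuan and M. Li, *An LQP-based decomposition method for solving a class of variational inequalities*, SIAM J. Optim., 21 (2011), pp. 1309–1318.
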